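# Particle-Uniform Error Bounds for the Interacting Particle Langevin Algorithm without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interacting particle Langevin algorithm (IPLA) maximises the marginal likelihood of a latent variable model using $N$ particles and a step size $\gamma$. Its error bound, due to Akyildiz, Crucinio, Girolami, Johnston and Sabanis, requires strong convexity. We replace convexity by dissipativity and a generic nondegeneracy condition, so that the posterior and the marginal likelihood may both be multimodal. Up to exponentially decaying terms, the root mean square distance to the *global* maximisers is at most $\sqrt{d_\theta/(\mu N)}+O(\gamma\sqrt{d_x+d_\theta/N})$, where $\mu$ is the curvature at the maximisers. No smoothness of the Hessian is needed. The admissible step size and the implied constant do not depend on $N$, although the relaxation time can be exponential in $N$. After a pilot phase whose cost does not depend on $N$, the convergence rate is independent of $N$ as well.

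## 1 Introduction

Maximum marginal likelihood estimation seeks the parameters $\theta\in\mathbb R^{d_\theta}$ that maximise $\int e^{-U(\theta,x)}dx$, where $x\in\mathbb R^{d_x}$ is latent and $U$ is the negative joint log-likelihood. The classical tool is the EM algorithm [11]. Kuntz, Lim and Johansen [18] proposed instead to evolve $\theta$ together with $N$ latent particles. Akyildiz et al. [1] added noise to the parameter update, obtaining IPLA. Write $d_N=d_x+d_\theta/N$. Their main theorem states that if $U$ is $\mu$-strongly convex with Lipschitz gradient, and $\bar\theta^\star$ is the maximiser, then
$$
\mathbb E[|\theta_n-\bar\theta^\star|^2]^{1/2}\le\sqrt{\frac{2d_\theta}{\mu N}}+Ce^{-\mu n\gamma}+C_1(1+\sqrt{d_N})\gamma^{1/2}.\tag{1}
$$
With a Lipschitz Hessian, the last term becomes $C_2(1+d_N)\gamma$.

Later work covers particle gradient descent [7], superlinear gradients [16], nonsmooth potentials [9], kinetic dynamics [27] and other geometries [26]. A weighted scheme is analysed in [10]. The particle-uniform error bounds that we know for such algorithms rest on convexity, contraction or a Polyak–Łojasiewicz condition. Each of these excludes suboptimal local maxima.

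The extension to dissipative nonconvex $U$ is left open in [1], which suggests adapting [31]. The obstacle is that both the dimension and the inverse temperature of IPLA grow like $N$. The discretisation bounds of [25, 31] are exponential in these quantities, so they require $\gamma$ to be exponentially small in $N$. This loses the main feature of (1), that $N$ and $\gamma$ can be tuned separately.

**Contributions.** We show that this feature survives without convexity.

- IPLA selects the global maximisers at a step size independent of $N$.
- Its discretisation error is of order $\gamma\sqrt{d_N}$, uniformly in time, with only a Lipschitz gradient. The coefficient does not involve the barriers of the likelihood.
- Starting with few particles and then replicating them gives a bound of the form (1), with all constants uniform in $N$. We also determine the exact exponential cost of omitting this step.

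Section 2 describes the setting and the result. Section 3 gives the analysis, with the supporting proofs in the Appendix. Section 4 discusses related work and the origin of our tools, and Section 5 concludes.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal P_2$ for the laws with finite second moment, $W_2$ for the Wasserstein distance and $\mathrm{KL}$ for relative entropy. Laws are identified with their densities. The symbol $\lesssim$ hides a universal constant. The positive constants $C,c,\gamma_0,N_0$ may depend on the model and on parameters fixed in the statement at hand. They never depend on $N$, $n$, $\gamma$ or the number of pilot runs.

## 2 Background and main results

### 2.1 The marginal likelihood and the particle system

Let $K(\theta)=-\log\int e^{-U(\theta,x)}dx$, and let $p_\theta\propto e^{-U(\theta,\cdot)}$ be the posterior. Adding a constant to $U$, we arrange that $\min K=0$. The set of global maximisers of the likelihood is then $\Theta^\star=\{K=0\}$. IPLA is the recursion
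$$
\begin{aligned}
\theta_{n+1}&=\theta_n-\frac\gamma N\sum_{i=1}^N\nabla_\theta U(\theta_n,X_n^i)+\sqrt{2\gamma/N}\,\xi^0_{n+1},\\
X^i_{n+1}&=X_n^i-\gamma\nabla_xU(\theta_n,X_n^i)+\sqrt{2\gamma}\,\xi^i_{n+1},
\end{aligned}\tag{2}
$$
driven by independent standard Gaussians. We study the error
$$
e_n=\mathbb E[\operatorname{dist}(\theta_n,\Theta^\star)^2]^{1/2}.
$$

Following [1], put $z=(\theta,N^{-1/2}x_1,\dots,N^{-1/2}x_N)\in\mathbb R^D$, where $D=Nd_N$. Let $V(z)=N^{-1}\sum_iU(\theta,x_i)$. The algorithm and its continuous-time version become
$$
Z_{n+1}=Z_n-\gamma\nabla V(Z_n)+\sqrt{2\gamma/N}\,\xi_{n+1},\qquad d\mathbf Z_t=-\nabla V(\mathbf Z_t)dt+\sqrt{2/N}\,d\mathbf B_t .
$$
The semigroup $P_t$ of $\mathbf Z$ is reversible for $\pi\propto e^{-NV}$. Under $\pi$, the parameter has density proportional to $e^{-NK}$, and given $\theta$ the $x_i$ are independent with law $p_\theta$.

### 2.2 A pilot initialisation

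We associate to $z$ the pair $(\theta,N^{-1}\sum_i\delta_{x_i})$. Pairs are compared using
$$
\mathsf D((\theta,q),(\theta',q'))^2=|\theta-\theta'|^2+W_2^2(q,q').
$$

**Algorithm 1 (IPLA with a pilot start).** The inputs are pilot parameters $(N_1,\gamma_1,n_1,\delta)$, a number $n_{\rm p}$ of pilot runs, a multiple $N$ of $N_1$, and a step size $\gamma$.

1. Run $n_{\rm p}$ independent copies of (2) from the origin, each with $N_1$ particles and $n_1$ steps of size $\gamma_1$.
2. Select an output that has the largest number of outputs within $\mathsf D$-distance $2\delta/3$.
3. Replace each of its particles by $N/N_1$ copies, and run (2) from there with step size $\gamma$.

The marginal likelihood is never evaluated.

### 2.3 The proof strategy and the main result

Theorem 5 shows that, for suitable fixed pilot parameters and all $\gamma\le\gamma_0$, Algorithm 1 satisfies
$$
e_n\le\mathcal E(N,\gamma)+C\big(e^{-\lambda n\gamma}+e^{-cN}+e^{-cn_{\rm p}}\big),
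$$
where
$$
\mathcal E(N,\gamma)=\sqrt{\frac{d_\theta}{\mu N}}+C_0\frac{L\kappa}{\mu}\sqrt{Ld_N}\,\gamma,\qquad\lambda=\frac{\mu}{112\kappa^2},\qquad\kappa=1+\frac L\alpha.\tag{3}
$$
Here $C_0$ is universal and $L$ is the Lipschitz constant of $\nabla U$. The constants $\mu$ and $\alpha$ describe the curvature of $K$ and the log-Sobolev inequality for $p_\theta$, both *near $\Theta^\star$ only*. From an arbitrary start, IPLA reaches the same accuracy, but possibly more slowly.

The proof has a local part and a global part. The local part shows that the discrete scheme dissipates entropy up to an error of order $\gamma^2$. This gives the accuracy (3) as long as $\theta_n$ stays near a maximiser.

The global part observes the chain only when it is close to a pair $(\vartheta,p_\vartheta)$ with $\nabla K(\vartheta)=0$. Discretisation changes the relevant transition probabilities between these sets by factors $e^{\pm\eta N}$, where $\eta$ is small when $\gamma$ is small. The number of sets does not grow with $N$. Their stationary weights therefore change only by factors $e^{O(\eta)N}$, however slowly the chain mixes.

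## 3 Analysis

**A1.** $U\in C^1$, and $\nabla U$ is $L$-Lipschitz.

**A2.** There are $m>0$ and $b\ge0$ such that $\langle\nabla U(v),v\rangle\ge m|v|^2-b$ for all $v=(\theta,x)$.

**A3.** $K$ has finitely many critical points $\vartheta_1,\dots,\vartheta_J$. There are $\mu,r>0$ such that $K$ is $\mu$-strongly convex on the closed ball of radius $r$ around each point of $\Theta^\star$.

These three assumptions are in force throughout. When the initial law is arbitrary, we add the moment condition of [1].

**A4.** $\mathbb E|Z_0|^2$ is bounded uniformly in $N$.

By A1 and A2, $U$ and $K$ grow at least quadratically, and $\nabla K(\theta)=\int\nabla_\theta U\,dp_\theta$. The function $K-L|\cdot|^2/2$ is concave by Hölder's inequality, so $\mu\le L$. The potential $V$ satisfies A1 and A2 with the same constants as $U$, and $|\nabla V(0)|=|\nabla U(0)|$.

A law $q$ satisfies the log-Sobolev inequality LSI($\alpha$) if $\mathrm{KL}(\nu|q)\le(2\alpha)^{-1}\int|\nabla\log(\nu/q)|^2d\nu$ for all $\nu$. The Gibbs law of a dissipative potential with Lipschitz gradient satisfies such an inequality. Its constant is controlled by the dimension, the dissipativity and Lipschitz constants, and the gradient at the origin; see [8] and [25, Proposition 3.2]. Since
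$$
\langle\nabla_xU(\theta,x),x\rangle\ge\tfrac m2|x|^2-b-L^2|\theta|^2/(2m),
$$
the posteriors satisfy a log-Sobolev inequality uniformly on compact sets of $\theta$. In (3), $\alpha$ is any constant valid on the balls of A3.

**Remark.** Assumption A3 is generic. Suppose $U\in C^2$ satisfies A1 and A2. Then $K\in C^2$, and integration by parts gives $\langle\nabla K(\theta),\theta\rangle\ge m|\theta|^2-b-d_x$. By Sard's theorem applied to $\nabla K$, the potential $U-\langle w,\theta\rangle$ satisfies A1–A3 for almost every $w$.

**Example.** A Gaussian hierarchy with Cauchy observations and a ridge penalty has
$$
U(\theta,x)=\frac{\theta^2}{2s_0^2}+\sum_j\frac{(x_j-\theta)^2}{2s^2}+\sum_j\log(1+(y_j-x_j)^2).
$$
It satisfies A1 and A2. For $y=(-2,2)$, all critical points of $K$ lie in $[-2,2]$. As $s\to0$ and $s_0\to\infty$, $K$ converges there in $C^2$ to $\log((\theta^2-3)^2+16)$, up to a constant. So for small $s$ and large $s_0$, A3 holds with two global maximisers. A small linear tilt makes one of them suboptimal.

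From now on $\gamma\le\min\{m/(2L^2),1/(8L)\}$. We set
$$
\ell=\lfloor1/(4L\gamma)\rfloor,\qquad\tau=\ell\gamma\in[1/(8L),1/(4L)],
$$
and denote by $Q$ the kernel of $\ell$ steps of IPLA. The chain has a unique invariant law $\rho$, by Lemma 7.

### 3.1 Discretisation error

Define the normalised entropy and Fisher information
$$
H(\nu)=\frac1N\mathrm{KL}(\nu|\pi),\qquad I(\nu)=\int\Big|\nabla V+\frac1N\nabla\log\nu\Big|^2d\nu.
$$
We evaluate them after smoothing the law of the chain by the exact diffusion.

**Proposition 1 (Entropy dissipation).** *There are universal constants $c_{\rm u},C_{\rm u}>0$ with the following property. Let $\gamma L\le c_{\rm u}$, and let $\nu=\nu'Q$ with $\nu'\in\mathcal P_2$. Put $\sigma=\nu P_{2\tau}$ and $\sigma^+=\nu Q^2P_{2\tau}$. Then*
$$
W_2^2(\nu Q^2,\sigma)\le C_{\rm u}\gamma^2\big(I(\sigma)+Ld_N\big),\tag{4}
$$
$$
H(\sigma^+)+\frac{I(\sigma^+)}{14L}\le H(\sigma)+\frac{I(\sigma)}{28L}+C_{\rm u}L^2d_N\gamma^2.\tag{5}
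$$

*Proof.* See Appendix A.2. ∎

### 3.2 Concentration around a maximiser

Fix $\vartheta\in\Theta^\star$. Let $\Omega=\{z:|\theta-\vartheta|\le r\}$ and $\bar H=H+N^{-1}\log\pi(\Omega)$.

**Proposition 2 (Local inequalities).** *Suppose $I(\nu)<\infty$ and $\int|z|^4d\nu\le R$. Put $p=\nu(|\theta-\vartheta|>r/2)$. Then*
$$
-C\sqrt p\le\bar H(\nu)\le\frac{\kappa^2}\mu I(\nu)+C\sqrt p,\tag{6}
$$
$$
\|\theta-\vartheta\|_{L^2(\nu)}\le\sqrt{\frac{d_\theta}{\mu N}}+\sqrt{\frac{2\bar H(\nu)_+}\mu}+Cp^{1/4}.\tag{7}
$$

*Proof.* See Appendix A.3. ∎

**Proposition 3 (Local error).** *For every $R$ there are $\gamma_0,C$ such that, for $\gamma\le\gamma_0$, $|z|\le R$ and all $N,n$,*
$$
\mathbb E_z[|\theta_n-\vartheta|^2]^{1/2}\le\mathcal E(N,\gamma)+C\Big(e^{-\lambda n\gamma}+e^{-N/4}+\mathbb P_z\big(\max_{k\le n}|\theta_k-\vartheta|>r/4\big)^{1/4}\Big).
$$

*Proof.* See Appendix A.4. ∎

### 3.3 Selection of the global maximisers

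Write $K_j=K(\vartheta_j)$ and $\mathcal J^\star=\{j:K_j=0\}$. Let $h_{ij}$ be the infimum, over continuous paths from $\vartheta_i$ to $\vartheta_j$, of the maximum of $K$ along the path. The depth of the deepest suboptimal well is
$$
E^\star=\max_i\min_{j\in\mathcal J^\star}(h_{ij}-K_i).
$$
Let $\mathsf d_j(z)$ be the $\mathsf D$-distance from $z$ to $(\vartheta_j,p_{\vartheta_j})$. It is a $1$-Lipschitz function of $z$. For small $\delta$, the *cells* $B_j=\{\mathsf d_j\le\delta\}$ are disjoint, and they are bounded uniformly in $N$. Put $B=\bigcup_jB_j$ and $B_\star=\bigcup_{j\in\mathcal J^\star}B_j$. A set or function is *symmetric* if it is invariant under relabelling of the particles.

**Proposition 4 (Stability at a fixed step size).** *Let $\eta,R_0>0$. For every sufficiently small $\delta$ there are $T,\gamma_0,N_0$ such that the following hold for $\gamma\le\gamma_0$ and $N\ge N_0$.*

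*(a) For every Borel set $A$, $\rho(A)\le e^{\eta N}\pi(A)+e^{-N/\eta}$. For every $j$, $\rho(B_j)\ge e^{-N(K_j+\eta)}$.*

*(b) For $z\in B_\star$, $n\ge\ell$ and symmetric $A$, $\mathbb P_z(Z_n\in A)\le e^{\eta N}\pi(A)+e^{-N/\eta}$.*

*(c) For $|z|\le R_0$, $\mathbb P_z(Z_k\notin B\text{ for all }k\le T\ell)\le e^{-N}$.*

*(d) For $|z|\le R_0$ and all $n$,*
$$
\mathbb P_z(Z_k\notin B_\star\text{ for all }k\le n)\le2\exp\big(-n\gamma e^{-N(E^\star+\eta)}\big)+2e^{-N}.
$$

*Proof.* See Appendix A.5. ∎

### 3.4 Global error

**Theorem 5.** *Let A1–A3 hold, and let $\mathcal E$ and $\lambda$ be as in (3). In each case below there are $\gamma_0,c,C>0$ such that the bound holds for all $\gamma\le\gamma_0$ and all $n$.*

*(i) There are pilot parameters, depending only on the model, such that for every multiple $N$ of $N_1$ and every $n_{\rm p}\ge1$, Algorithm 1 satisfies*
$$
e_n\le\mathcal E(N,\gamma)+C\big(e^{-\lambda n\gamma}+e^{-cN}+e^{-cn_{\rm p}}\big).
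$$

*(ii) Let A4 hold and fix $\eta>0$. For every $N$, IPLA satisfies*
$$
e_n\le\mathcal E(N,\gamma)+C\exp\big(-n\gamma e^{-N(E^\star+\eta)}\big)+Ce^{-cN}.
$$

*(iii) Let A4 hold and suppose $K$ has only one critical point. For every $N$, IPLA satisfies*
$$
e_n\le\mathcal E(N,\gamma)+C\big(e^{-cn\gamma}+e^{-cN}\big).
$$

*Proof.* We first consider deterministic starts $|z|\le R_0$. Then $e_n\le C$ by Lemma 7, so we may assume that $N$ and $n\gamma$ exceed any fixed constants.

*Step 1: from local to global error.* Let $F=\{\theta:\operatorname{dist}(\theta,\Theta^\star)\ge r/8\}$. Take $n'\le n$ with $n'\gamma\le N$, and put
$$
u=\max_{n-n'\le k\le n}\mathbb P(\theta_k\in F).
$$
By Lemma 7(b), the last $n'$ steps can be split into at most $CN$ blocks, in each of which $\theta$ moves by more than $r/8$ with probability at most $e^{-N}$. With probability at least $1-CN(u+e^{-N})$, no block has such a move and no block starts in $F$.

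Distinct points of $\Theta^\star$ are more than $r$ apart. On this event, $\theta_k$ therefore stays within $r/4$ of the maximiser nearest to $\theta_{n-n'}$.

Choose $R$ with $\mathbb P(|Z_{n-n'}|>R)\le e^{-N}$. Fourth moments are bounded, so this exceptional event contributes at most $Ce^{-N/4}$ to $e_n$. On its complement, apply Proposition 3 conditionally on $Z_{n-n'}$. The Minkowski and Jensen inequalities give
$$
e_n\le\mathcal E(N,\gamma)+Ce^{-\lambda n'\gamma}+C\big(N(u+e^{-N})\big)^{1/4}.\tag{8}
$$

*Step 2: bounding $u$.* Since $\inf_FK>0$, the Laplace bound (11) makes $\pi(\theta\in F)$ exponentially small. Proposition 4(b), with a sufficiently small parameter $\eta'$ in place of $\eta$, gives
$$
\mathbb P_y(\theta_k\in F)\le e^{-cN}\qquad(y\in B_\star,\ k\ge\ell).
$$
Suppose that $z\in B_\star$, or that $J=1$, in which case $B=B_\star$. Take $n'=\min\{n-(T+1)\ell,\lfloor N/\gamma\rfloor\}$. Proposition 4(c) and the strong Markov property give $u\le Ce^{-cN}$. Hence
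$$
e_n\le\mathcal E(N,\gamma)+C(e^{-\lambda n\gamma}+e^{-cN}).\tag{9}
$$

In general, take $\eta'\le\eta/3$ and $n'=\min\{\lfloor n/2\rfloor,\lfloor N/\gamma\rfloor\}$. Proposition 4(d) gives $u\le C(e^{-x}+e^{-cN})$, where $x=\frac12n\gamma e^{-N(E^\star+\eta')}$. Combine (8) with $e_n\le C$ and the inequality $\min\{1,Ne^{-x}\}\le e^{1-x/N}$. For large $N$, this yields the bound in (ii) with $\eta/2$ in place of $\eta$.

*Step 3: random starts.* Under A4, let $n_0=\lfloor n/2\rfloor$ and $\Gamma=\{|Z_0|^2\le e^{mn_0\gamma/2}\}$. Lemma 7(a) and Markov's inequality give
$$
\mathbb E[1+|Z_n|^2;\Gamma^c]\le Ce^{-mn_0\gamma/2}.
$$
By the same lemma, for a fixed large $R_0$ the event $\Gamma\cap\{|Z_{n_0}|>R_0\}$ contributes at most $Ce^{-N/4}$ to $e_n$. Applying Step 2 from time $n_0$ proves (ii) and (iii).

*Step 4: the pilot.* Take the $\delta$ used for (9), and let $g=|\Theta^\star|$. Call $z$ *good* if $\mathsf d_j(z)<\delta/3$ for some $j\in\mathcal J^\star$. By (11) and (12), the open set of good points has $\pi$-probability tending to one.

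Choose $N_1$ large. Then choose a long time, using ergodicity of the diffusion, and finally a small step, using convergence of the Euler scheme over that time. This gives pilot parameters for which an output is bad with probability at most $1/(2g+2)$.

By Hoeffding's inequality, with probability at least $1-e^{-cn_{\rm p}}$ fewer than $n_{\rm p}/(g+1)$ outputs are bad. In that case more than $n_{\rm p}/(g+1)$ outputs are within $\delta/3$ of the same pair $(\vartheta_j,p_{\vartheta_j})$. The selected output has at least that many neighbours, so one of its neighbours is good. It therefore lies in $B_\star$. Replication does not change the empirical measure, so (9) applies.

The selected output has fourth moment at most $Cn_{\rm p}$. Hence the failure event contributes at most $C(n_{\rm p}e^{-cn_{\rm p}})^{1/4}$ to $e_n$. This proves (i). ∎

The exponent in (ii) cannot be lowered. In particular, when $E^\star>0$, some condition on the start is necessary in (i).

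**Proposition 6.** *Suppose $E^\star>0$. There is $s>0$ such that, for every $\eta\in(0,E^\star)$, there are $\gamma_0,N_0$ with the following property. For $\gamma\le\gamma_0$ and $N\ge N_0$, some initial law, supported in a ball of fixed radius, gives $e_n\ge s$ whenever $n\gamma\le e^{N(E^\star-\eta)}$.*

*Proof.* See Appendix A.6. ∎

### 3.5 Error bounds

To obtain $e_n\le\varepsilon$ in Theorem 5(i), take $N$ of order $d_\theta/(\mu\varepsilon^2)$ and $\gamma$ of order $\mu\varepsilon/(L\kappa\sqrt{Ld_x})$. Take $\lambda n\gamma$ and $cn_{\rm p}$ of order $\log(1/\varepsilon)$. These choices work for all $\varepsilon$ below a model-dependent threshold, and the pilot phase has logarithmic cost. The table omits logarithms and factors depending on $L,\mu,\alpha$.

| Result | Hypotheses besides A1 | $\gamma$ | Evaluations of $\nabla U$ |
|---|---|---|---|
| [1] | strong convexity | $d_x^{-1}\varepsilon^2$ | $d_\theta d_x\varepsilon^{-4}$ |
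| [1] | strong convexity, Lipschitz Hessian | $d_x^{-1}\varepsilon$ | $d_\theta d_x\varepsilon^{-3}$ |
| [24], applied to IPLA | strong convexity | $d_x^{-1/2}\varepsilon$ | $d_\theta d_x^{1/2}\varepsilon^{-3}$ |
| Theorem 5(i) | A2, A3 | $d_x^{-1/2}\varepsilon$ | $d_\theta d_x^{1/2}\varepsilon^{-3}$ |

The first term of $\mathcal E$ is sharp, including its constant. It is the exact error under $\pi$ when $K(\theta)=\mu|\theta|^2/2$.

## 4 Relation to Langevin sampling and metastability

For strongly convex potentials, Pedrotti and Whalley [24] proved a first-order Wasserstein bias bound without Hessian smoothness. Applied to IPLA, it gives the discretisation term $6L\gamma\sqrt{d_N/\mu}$. This is better than (3) in its dependence on $L/\mu$, and we claim no improvement in that case. Their global estimate uses contraction. Their observation that local errors cancel across steps underlies (4), which we prove away from equilibrium using the forward–backward decomposition of Lyons and Zheng [19]. Inequality (5) is an analogue, with error $\gamma^2$, of the entropy recursion of Vempala and Wibisono [28].

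The reduction to a chain on neighbourhoods of critical points goes back to Freidlin and Wentzell [12]. The role of the well depth for Langevin diffusions is classical [15]. Discrete-time versions in fixed dimension are due to Kifer [17] and, for stochastic gradient descent, to Azizian et al. [3, 4]. Continuous-time mean-field systems are treated in [6, 21, 30]. To our knowledge, the comparison in Proposition 4 is new. It holds at a fixed step size while the dimension and the inverse temperature diverge together.

We also use the two-scale method of [13], shift couplings as in [29], and the IMS localisation formula from spectral theory. The selection rule in Algorithm 1 is a variant of the majority device of Nemirovski and Yudin [22].

## 5 Conclusions

The number of particles and the step size of IPLA can be chosen separately for generic smooth dissipative models. Barriers in the likelihood affect the time needed to find a global maximiser, but not the leading terms of the final error.

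The leading terms and the rate $\lambda$ are explicit up to a universal constant. The constants $\gamma_0,c,C$ and the pilot parameters are not explicit. Like $\alpha$, they may be poor in high dimension. Continua of critical points and stochastic gradients are not covered.

## Appendix A. Proofs of Section 3

### A.1 Preliminaries

**Functional inequalities** [5, 23]. LSI($\alpha$) tensorises, and it holds for laws that are $\alpha$-strongly log-concave on a convex set. It implies the Poincaré inequality with constant $1/\alpha$ and Talagrand's inequality $W_2^2\le2\,\mathrm{KL}/\alpha$. Applied to two posteriors, it shows that $\theta\mapsto p_\theta$ is locally Lipschitz in $W_2$. Hence $\nabla K$ is locally Lipschitz. Since $\nabla^2V\ge-L$, we also have the HWI inequality
$$
H(\nu)\le W_2(\nu,\pi)\sqrt{I(\nu)}+\tfrac L2W_2^2(\nu,\pi).
$$

**Gradient flow estimates** [2, Section 2.4 and Chapter 11]. For $\nu\in\mathcal P_2$, the curve $\nu_t=\nu P_t$ is the $W_2$-gradient flow of the $(-L)$-convex functional $H$. For $0\le s<t$,
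$$
H(\nu_s)=H(\nu_t)+\int_s^tI(\nu_u)du,\qquad W_2(\nu_s,\nu_t)\le\int_s^t\sqrt{I(\nu_u)}\,du,\qquad I(\nu_t)\le e^{2L(t-s)}I(\nu_s).
$$
The evolution variational inequality gives $\int_0^te^{-Lu}(H(\nu_u)-H(\sigma))du\le\frac12W_2^2(\nu,\sigma)$ for every $\sigma\in\mathcal P_2$. As $L\tau\in[1/8,1/4]$, these facts imply
$$
H(\nu P_\tau)\le H(\sigma)+6LW_2^2(\nu,\sigma),\qquad H(\nu P_\tau)+\frac{I(\nu P_\tau)}{14L}\le H(\nu).\tag{10}
$$

**Laplace bounds.** For every $\eta>0$ we have $c_\eta e^{-\eta N}\le\int e^{-NK}\le\int e^{-K}<\infty$. Thus, for a fixed nonempty closed set $F$ and large $N$,
$$
\pi(\theta\in F)\le e^{-N(\inf_FK-\eta)}.\tag{11}
$$
For independent $Y_i\sim p_\theta$, the law of large numbers gives
$$
\mathbb E\,W_2\Big(\frac1N\sum_i\delta_{Y_i},p_\theta\Big)\to0.\tag{12}
$$
The left side is locally Lipschitz in $\theta$, uniformly in $N$, so the convergence is locally uniform. Hence $\pi(B_j\mid\theta)\to1$ uniformly in a small neighbourhood of $\vartheta_j$. Given $\eta$, for small $\delta$ and then large $N$, we obtain
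$$
e^{-N(K_j+\eta)}\le\pi(B_j)\le e^{-N(K_j-\eta)}.\tag{13}
$$

**Moments.** Let $a=m/8$. Call an initial law *confined* if $\mathbb Ee^{aN|Z_0|^2}\le e^{CN}$.

**Lemma 7.** *(a) For all $z$ and $n$,*
$$
\mathbb E_ze^{aN|Z_n|^2}\le\exp\big(N(ae^{-mn\gamma/2}|z|^2+C)\big),
$$
*and the diffusion satisfies the same bound. The chain is positive Harris recurrent, and $\rho$ and $\pi$ are symmetric and confined. From a confined start, every moment is bounded uniformly in $N$ and time. Moreover, for each $M$ there is $R$ such that, at every time, the norm exceeds $R$ with probability at most $e^{-MN}$.*

*(b) For a confined start and $\epsilon,M>0$, there is $t_0>0$ such that, for all $N,n,\gamma$,*
$$
\mathbb P\Big(\max_{k\gamma\le t_0}|\theta_{n+k}-\theta_n|>\epsilon\Big)\le e^{-MN}.
$$

*Proof.* By A1 and A2, the point $y=z-\gamma\nabla V(z)$ satisfies $|y|^2\le(1-m\gamma)|z|^2+C\gamma$. Therefore
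$$
\mathbb E_ze^{aN|Z_1|^2}=(1-m\gamma/2)^{-D/2}\exp\frac{aN|y|^2}{1-m\gamma/2}\le e^{CN\gamma}\big(e^{aN|z|^2}\big)^{1-m\gamma/2}.
$$
Iterate this using Jensen's inequality. For the diffusion, let $\gamma\to0$ and use Fatou's lemma. The drift bound and the positive continuous transition density give positive Harris recurrence. Uniqueness of $\rho$ gives its symmetry. Letting time tend to infinity shows that $\rho$ and $\pi$ are confined. The remaining claims in (a) follow from the Jensen and Markov inequalities.

For (b), let $A$ be the average of $|Z_k|^2$ over the window. Jensen's inequality gives $\mathbb Ee^{aNA}\le e^{CN}$. The displacement is at most $Ct_0(1+\sqrt A)+\sqrt{2/N}\sup_{t\le t_0}|\mathbf B^0_t|$, where $\mathbf B^0$ is a Brownian motion of dimension $d_\theta$. Choose $R$ with $\mathbb P(A>R^2)\le e^{-MN}/2$, and then choose $t_0$ small. ∎

**Localisation.** Let $\chi_1,\chi_2$ be smooth functions of $\theta$, with bounded gradients and $\chi_1^2+\chi_2^2=1$. Write $\chi_i^2\nu=w_i\nu^i$, where the $\nu^i$ are probability measures and terms with $w_i=0$ are omitted. Expanding the squares and using $\sum_i\chi_i\nabla\chi_i=0$ gives
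$$
w_1I(\nu^1)+w_2I(\nu^2)=I(\nu)+\frac4{N^2}\int(|\nabla\chi_1|^2+|\nabla\chi_2|^2)d\nu.\tag{14}
$$

Let $\nu_\Theta$ be the law of $\theta$ under $\nu$, and let $\nu(\cdot|\theta)$ be the conditional law of $(x_1,\dots,x_N)$.

**Lemma 8.** *Let $\nu\in\mathcal P_2$ have $I(\nu)<\infty$, and suppose $p_\theta$ satisfies LSI($\alpha'$) on the support of $\nu_\Theta$. Put $u=\nabla K+N^{-1}\nabla\log\nu_\Theta$. Then*
$$
\frac1N\mathbb E\,\mathrm{KL}\big(\nu(\cdot|\theta)\,|\,p_\theta^{\otimes N}\big)\le\frac{I(\nu)}{2\alpha'},\qquad\frac1N\mathbb E\,W_2^2\big(\nu(\cdot|\theta),p_\theta^{\otimes N}\big)\le\frac{I(\nu)}{\alpha'^2},
$$
*and $\|u\|_{L^2(\nu)}\le(1+L/\alpha')\sqrt{I(\nu)}$.*

*Proof.* Let $v=\nabla V+N^{-1}\nabla\log\nu$. Its $i$th particle component is $N^{-1/2}\nabla_{x_i}\log(\nu(\cdot|\theta)/p_\theta^{\otimes N})$. The tensorised log-Sobolev and Talagrand inequalities give the first two bounds.

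Given $\theta$, couple $X\sim\nu(\cdot|\theta)$ and $Y\sim p_\theta^{\otimes N}$ optimally. Since $\nabla\log\nu_\Theta=\mathbb E[\nabla_\theta\log\nu\mid\theta]$,
$$
u=\mathbb E\Big[v_\theta+\frac1N\sum_i\big(\nabla_\theta U(\theta,Y_i)-\nabla_\theta U(\theta,X_i)\big)\Bigm|\theta\Big].
$$
The third bound follows from A1 and the second bound. ∎

**Changes of measure.** Let $(\zeta_k)$ denote $(Z_{k\ell})$ under the law $\mathbb P_z$ of the algorithm, and $(\mathbf Z_{k\tau})$ under the law $\mathbf P_z$ of the diffusion. Write $s\preceq_\eta t$ for $s\le e^{\eta N}t+e^{-N/\eta}$.

**Lemma 9.** *Let $\eta\in(0,1)$, and let $f$ denote any measurable function with values in $[0,1]$.*

*(a) There is $\delta_0=\delta_0(\eta,L)>0$ such that $Qf(z)\preceq_\eta Qf(z')$ whenever $|z-z'|\le2\delta_0$.*

*(b) Given $R,T$, there is $\gamma_0$ such that, for $\gamma\le\gamma_0$, $|z|\le R$ and all $N$,*
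$$
\mathbb E_zf(\zeta_1,\dots,\zeta_T)\preceq_\eta\mathbf E_zf(\zeta_1,\dots,\zeta_T).
$$
*The same holds with the two sides exchanged.*

*(c) Given $R,\epsilon$, there is $\gamma_0$ such that, for $\gamma\le\gamma_0$ and all $N$, the synchronous coupling from $|z|\le R$ satisfies $\mathbb P(|Z_{2\ell}-\mathbf Z_{2\tau}|>\epsilon)\le e^{-N}$.*

*Proof.* In (a) and (b), the log-likelihood ratio of the first law to the second has the form $\mathcal M+\frac12\langle\mathcal M\rangle$. Under the first law, $\mathcal M$ is a Brownian integral or a martingale with conditionally Gaussian increments. Put $\epsilon_0=\eta^3/16$. The exponential martingale inequality gives
$$
\Pr\big(\mathcal M+\tfrac12\langle\mathcal M\rangle>\eta N\big)\le\Pr(\langle\mathcal M\rangle>\epsilon_0N)+e^{-2N/\eta}.
$$
It therefore suffices to bound the first term on the right by $e^{-2N/\eta}$.

(a) Start $Z$ at $z$ and put $Z'_k=Z_k+(1-k/\ell)(z'-z)$. Then $Z'_0=z'$ and $Z'_\ell=Z_\ell$. The process $Z'$ solves the IPLA recursion with noises $\xi_{k+1}+\mathsf h_k$, where
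$$
\sqrt{2\gamma/N}\,\mathsf h_k=-(z'-z)/\ell+\gamma\big(\nabla V(Z'_k)-\nabla V(Z_k)\big).
$$
The change of measure that makes these noises standard has
$$
\langle\mathcal M\rangle=\sum_k|\mathsf h_k|^2\le\frac{N(1+L\tau)^2}{2\tau}|z-z'|^2\le6LN|z-z'|^2.
$$
Take $24L\delta_0^2=\epsilon_0$.

(b) Let $\underline s=\gamma\lfloor s/\gamma\rfloor$, and interpolate the algorithm with drift $-\nabla V(\omega_{\underline s})$, where $\omega$ denotes the path. Both drifts have linear growth, so Girsanov's theorem applies in either direction. It gives
$$
\langle\mathcal M\rangle=\frac N2\|\beta\|^2_{L^2[0,T\tau]},\qquad\beta_s=\nabla V(\omega_s)-\nabla V(\omega_{\underline s}).
$$
Under either law, Grönwall's lemma gives $\sup|\omega|\le C(1+N^{-1/2}\sup|\mathbf B|)$ on $[0,T\tau]$. Consequently,
$$
\|\beta\|_{L^2}\le C\gamma+CN^{-1/2}G(\mathbf B),\qquad G(\mathbf B)=\gamma\sup_s|\mathbf B_s|+\|\mathbf B_s-\mathbf B_{\underline s}\|_{L^2(ds)}.
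$$
The seminorm $G$ has mean at most $C\sqrt{\gamma N}$, and it is $C\gamma$-Lipschitz in the Cameron–Martin norm. By Gaussian concentration, for fixed $\epsilon'>0$ and small $\gamma$,
$$
\Pr(\|\beta\|_{L^2}>\epsilon')\le e^{-c\epsilon'^2N/\gamma^2}.
$$
This proves (b). It also proves (c), because Grönwall's lemma gives $|Z_{2\ell}-\mathbf Z_{2\tau}|\le C\|\beta\|_{L^2[0,2\tau]}$. ∎

### A.2 Proof of Proposition 1

*Step 1: regularity of the chain.* Start the chain from $\nu'$. Given $Z_0=z_0$, the density of $(Z_1,\dots,Z_\ell)$ is proportional to
$$
\exp\Big(-\frac N{4\gamma}\sum_{k<\ell}|z_{k+1}-z_k+\gamma\nabla V(z_k)|^2\Big).
$$
This density is locally Lipschitz. Integrate by parts in the direction $(ke/\ell)_{k\le\ell}$, for each $e\in\mathbb R^D$. We obtain $\nabla\log\nu(Z_\ell)=-\mathbb E[\Xi\mid Z_\ell]$, where
$$
\Xi=\frac1\ell\sqrt{\frac N{2\gamma}}\sum_{k<\ell}\big(\mathrm{Id}+k\gamma\nabla^2V(Z_k)\big)\xi_{k+1}.
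$$
The Hessian exists at $Z_k$ almost surely for $k\ge1$, and it is not needed for $k=0$. The summands are orthogonal, so $N^{-2}\mathbb E|\Xi|^2\le(1+L\tau)^2d_N/(2\tau)\le6Ld_N$. Thus
$$
\sqrt{I(\nu)}\le\|\nabla V\|_{L^2(\nu)}+\sqrt{6Ld_N}<\infty.
$$

Expanding $I(\sigma)$ and integrating by parts, with $\Delta V\le LD$, gives $\|\nabla V\|_{L^2(\sigma)}^2\le I(\sigma)+2Ld_N$. The gradient flow estimates give
$$
\|\nabla V\|_{L^2(\nu)}-\|\nabla V\|_{L^2(\sigma)}\le LW_2(\nu,\sigma)\le(e^{1/2}-1)\sqrt{I(\nu)}\le\tfrac23\sqrt{I(\nu)}.
$$
Combining these bounds yields
$$
I(\nu)\lesssim I(\sigma)+Ld_N.\tag{15}
$$

*Step 2: cancellation of local errors.* Start $\mathbf Z$ from $\nu$, and put $t=2\tau$ and $v_s=\nabla V+N^{-1}\nabla\log(\nu P_s)$. The drift is Lipschitz and $\int_0^tI(\nu P_s)ds<\infty$. By [14, 20], the reversed process $\mathbf Z_{t-s}$ is therefore a diffusion with the same noise coefficient and drift $\nabla V+2N^{-1}\nabla\log(\nu P_{t-s})$.

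Let $f:\mathbb R^D\to\mathbb R^D$ be smooth and $L$-Lipschitz. Subtract the backward Itô formula from the forward one. The second derivatives cancel, leaving
$$
f(\mathbf Z_s)-f(\mathbf Z_{s'})=-\int_{s'}^s(\nabla f\,v_u)(\mathbf Z_u)du+\tfrac12(M_s-M_{s'})-\tfrac12(\hat M_{t-s'}-\hat M_{t-s})
$$
for $s'\le s$. Here $M$ and $\hat M$ are martingales in the forward and backward filtrations. The trace of each quadratic variation grows at rate $2N^{-1}\|\nabla f\|_F^2\le2L^2d_N$.

For $k\le2\ell$, put $S_k=\int_0^{k\gamma}(f(\mathbf Z_s)-f(\mathbf Z_{\underline s}))ds$. By Fubini's theorem, $S_k$ is obtained by integrating the deterministic weight $\underline u+\gamma-u\in[0,\gamma]$ against the three terms above. Itô's isometry, applied separately in each filtration, gives
$$
\|S_k\|_{L^2}\le\gamma L\int_0^t\sqrt{I(\nu P_u)}\,du+\gamma L\sqrt{2td_N}\le\gamma\big(\sqrt{I(\nu)}+\sqrt{Ld_N}\big).
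$$
By mollification, this bound holds for $f=\nabla V$.

*Step 3: conclusion.* Start the algorithm at $\mathbf Z_0$ and drive it with the same Brownian motion. Then
$$
\mathbf Z_{k\gamma}-Z_k=-\gamma\sum_{j<k}\big(\nabla V(\mathbf Z_{j\gamma})-\nabla V(Z_j)\big)-S_k.
$$
The discrete Grönwall lemma and (15) prove (4). Next, by (10),
$$
H(\sigma^+)+\frac{I(\sigma^+)}{14L}\le H(\nu Q^2P_\tau)\le H(\sigma)+6LW_2^2(\nu Q^2,\sigma).
$$
Insert (4), and take $\gamma L$ small enough that the coefficient of $I(\sigma)$ is at most $1/(28L)$. This proves (5). ∎

### A.3 Proof of Proposition 2

Let $\pi_\Omega=\pi(\cdot|\Omega)$. Its $\theta$-marginal is $\mu N$-strongly log-concave on a ball. Note also that $0\le-N^{-1}\log\pi(\Omega)\le C$.

Use (14) with $\chi_1=1$ on $\{|\theta-\vartheta|\le r/2\}$ and $\chi_1=0$ outside $\Omega$. The chain rule for entropy, LSI($\mu N$) and Lemma 8 give
$$
\bar H(\nu^1)=\frac1N\mathrm{KL}(\nu^1|\pi_\Omega)\le\Big(\frac{\kappa^2}{2\mu}+\frac1{2\alpha}\Big)I(\nu^1)\le\frac{\kappa^2}\mu I(\nu^1).
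$$
The HWI and Young inequalities give
$$
\bar H(\nu^2)\le H(\nu^2)\le\frac{\kappa^2}\mu I(\nu^2)+CW_2^2(\nu^2,\pi).
$$
Moreover, $w_2W_2^2(\nu^2,\pi)\le C\int\chi_2^2(1+|z|^2)d\nu\le C\sqrt p$, and the last term in (14) is at most $Cp$. Convexity of $\bar H$ under mixtures now proves the upper bound in (6).

Next let $w=\nu(\Omega)\ge1-p$ and $\nu_\Omega=\nu(\cdot|\Omega)$. The chain rule for the partition $\{\Omega,\Omega^c\}$ gives
$$
\mathrm{KL}(\nu|\pi)\ge w\,\mathrm{KL}(\nu_\Omega|\pi_\Omega)-w\log\pi(\Omega)+w\log w+(1-w)\log(1-w).
$$
Hence
$$
0\le\frac wN\mathrm{KL}(\nu_\Omega|\pi_\Omega)\le\bar H(\nu)+C\sqrt p,
$$
which includes the lower bound in (6).

The divergence theorem on the ball gives $N\int\langle\theta-\vartheta,\nabla K\rangle d\pi_\Omega\le d_\theta$. Thus $\int|\theta-\vartheta|^2d\pi_\Omega\le d_\theta/(\mu N)$. Apply Talagrand's inequality to the $\theta$-marginals on $\Omega$, and Cauchy–Schwarz on $\Omega^c$:
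$$
\|\theta-\vartheta\|_{L^2(\nu)}\le\sqrt{\frac{d_\theta}{\mu N}}+\sqrt{\frac{2w\,\mathrm{KL}(\nu_\Omega|\pi_\Omega)}{\mu N}}+Cp^{1/4}.
$$
This proves (7). ∎

### A.4 Proof of Proposition 3

For $n<3\ell$ the claim follows from Lemma 7. Otherwise write $n=n_0+2\ell(k_*+1)$, with $\ell\le n_0<3\ell$ and $k_*\ge0$. Let $\nu_k$ be the law of $Z_{n_0+2\ell k}$, and put $\sigma_k=\nu_kP_{2\tau}$. These laws have bounded fourth moments. By Lemmas 7(a) and 9(c), for $k\le k_*$,
$$
\sigma_k(|\theta-\vartheta|>r/2)\le p:=\mathbb P_z\big(\max_{j\le n}|\theta_j-\vartheta|>r/4\big)+2e^{-N}.
$$

Put $\Phi_k=\bar H(\sigma_k)+I(\sigma_k)/(28L)$. By (10) with $\sigma=\pi$, we have $\Phi_0\le C$. Inequalities (5) and (6) give, for $k<k_*$,
$$
\Phi_{k+1}+\frac{I(\sigma_{k+1})}{28L}\le\Phi_k+C_{\rm u}L^2d_N\gamma^2,\qquad\Phi_{k+1}\le\frac{2\kappa^2}\mu I(\sigma_{k+1})+C\sqrt p.
$$
With $\beta=\mu/(56L\kappa^2)$, it follows that $(1+\beta)\Phi_{k+1}\le\Phi_k+C_{\rm u}L^2d_N\gamma^2+C\sqrt p$. Since $k_*\ge2Ln\gamma-3$ and $\log(1+\beta)\ge\beta/2$, iteration gives
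$$
\Phi_{k_*}\le\Psi:=Ce^{-2\lambda n\gamma}+56C_{\rm u}\frac{L^3\kappa^2}\mu d_N\gamma^2+C\sqrt p.
$$
In particular $\bar H(\sigma_{k_*})\le\Psi$. By the lower bound in (6), after enlarging $C$, we also have $I(\sigma_{k_*})\le28L\Psi$. Finally, (7) and (4) give
$$
\mathbb E_z[|\theta_n-\vartheta|^2]^{1/2}\le\sqrt{\frac{d_\theta}{\mu N}}+\sqrt{\frac{2\Psi}\mu}+Cp^{1/4}+\gamma\sqrt{C_{\rm u}L(28\Psi+d_N)}.
$$
Since $\gamma^2L\le1/\mu$ and $L\kappa/\mu\ge1$, the claim follows with a universal $C_0$. ∎

### A.5 Proof of Proposition 4

Let $T_B=\min\{k\ge1:\zeta_k\in B\}$. We first prove two lemmas about the diffusion. Their constants are uniform in $\tau\in[1/(8L),1/(4L)]$.

**Lemma 10 (Return to the cells).** *Given $\delta,R,M$, there are $T,N_0$ such that $\mathbf P_z(T_B>T)\le e^{-MN}$ for $|z|\le R$ and $N\ge N_0$.*

*Proof.* Put $\mathsf d=\min_j\mathsf d_j$. We claim that $\int\mathsf d\,d\nu\to0$ along any sequence with $N\to\infty$, $I(\nu)\to0$ and bounded second moments.

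Use (14) with $\chi_1=1$ on $\{|\theta|\le R_1\}$ and $\chi_1=0$ on $\{|\theta|\ge R_1+1\}$. Then $w_2\le C/R_1^2$. For fixed large $R_1$, we have $I(\nu^1)\to0$. With $u$ as in Lemma 8, integration by parts gives
$$
\int|\nabla K|^2d\nu^1=\int\langle\nabla K,u\rangle d\nu^1+\frac1N\int\Delta K\,d\nu^1\to0.
$$
Thus $\theta$ approaches the critical set in $\nu^1$-probability. By Lemma 8 and (12), the $W_2$-distance between the empirical measure and $p_\theta$ also tends to zero in probability. Hence so does $\mathsf d$. Let $R_1\to\infty$, and use $\mathsf d\le C+|z|$ for uniform integrability. This proves the claim.

Now choose $R'$ with $\mathbf P_z(|\mathbf Z_t|>R')\le e^{-(M+1)N}$ for all $t$ and $|z|\le R$. For $|y|\le R'$, (10) gives
$$
\sum_{k\ge2}I(\delta_yP_{k\tau})\le84L^2W_2^2(\delta_y,\pi)\le C.
$$
By the claim, there is a fixed $T_1$ such that, for large $N$, each such $y$ admits some $2\le k\le T_1$ with $\mathbf E_y\mathsf d(\zeta_k)\le\delta/2$.

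The variable $\mathsf d(\zeta_k)$ is a $CN^{-1/2}$-Lipschitz function of the Brownian path in the Cameron–Martin norm. Gaussian concentration gives $\mathbf P_y(T_B>T_1)\le e^{-c_1N}$. By the Markov property,
$$
\mathbf P_z(T_B>jT_1)\le e^{-jc_1N}+je^{-(M+1)N}.
$$
Take $j=\lceil(M+1)/c_1\rceil$. ∎

Put $\pi_i=\pi(B_i)$, and define
$$
\mathsf p_{ij}=\frac1{\pi_i}\int_{B_i}\mathbf P_z(\zeta_{T_B}\in B_j)\,\pi(dz),\qquad\operatorname{cap}(S)=\sum_{i\in S,\,j\notin S}\pi_i\mathsf p_{ij}.
$$
The chain induced on $B$ preserves $\pi|_B$. Hence $(\pi_i)$ is invariant for $\mathsf p$, and $\operatorname{cap}(S)=\operatorname{cap}(S^c)$.

**Lemma 11 (Flux across a cut).** *Fix $\eta$ and a small $\delta$. For large $N$, we have $\operatorname{cap}(S)\ge e^{-N(h_{ij}+\eta)}$ whenever $i\in S$ and $j\notin S$.*

*Proof.* Let $\psi(z)$ be the $\mathbf P_z$-probability that the first visit of $(\zeta_k)_{k\ge0}$ to $B$ is in a cell indexed by $S$. On $B$, the function $\psi$ is the indicator of those cells. Off $B$, it satisfies $P_\tau\psi=\psi$. Therefore $\operatorname{cap}(S)=\langle\psi,(1-P_\tau)\psi\rangle_\pi$.

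The Dirichlet form of the diffusion is $N^{-1}\int|\nabla g|^2d\pi$. For $x\ge0$, both $(1-e^{-x})^2$ and $xe^{-2x}$ are at most $1-e^{-x}$. For $g=P_\tau\psi$, the spectral theorem thus gives
$$
\int\big(|\psi-g|^2+|\nabla g|^2\big)d\pi\le(1+N/\tau)\operatorname{cap}(S).\tag{16}
$$

We now bound the left side from below for every $g$ in the form domain. By density we may assume $g\in C_c^\infty$. Let a bar denote conditional expectation given $\theta$ under $\pi$. Then
$$
\nabla\bar g=\overline{\nabla_\theta g}-\operatorname{Cov}\Big(g,\sum_k\nabla_\theta U(\theta,x_k)\Bigm|\theta\Big).
$$
For $\theta$ in a compact set, the Poincaré inequality for $p_\theta^{\otimes N}$ bounds the two conditional variances by $CN^{-1}\overline{|\nabla g|^2}$ and $CN$. The factor $N^{-1}$ comes from the rescaling of the particles. Hence $|\nabla\bar g|^2\le C\,\overline{|\nabla g|^2}$.

Choose a polygonal path $\varphi$ from $\vartheta_i$ to $\vartheta_j$, and $\epsilon>0$, such that $K\le h_{ij}+\eta/2$ on the $\epsilon$-neighbourhood $\mathcal T$ of the path. If $\epsilon$ is small and $N$ is large, (12) gives $\bar\psi(\vartheta_i+y)\ge3/4$ and $\bar\psi(\vartheta_j+y)\le1/4$ for $|y|\le\epsilon$. Consequently,
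$$
\frac12\le|\bar\psi-\bar g|(\vartheta_i+y)+|\bar\psi-\bar g|(\vartheta_j+y)+\int_0^1|\nabla\bar g(\varphi(t)+y)|\,|\varphi'(t)|\,dt.
$$
Square this inequality and integrate over $|y|\le\epsilon$. The $\theta$-marginal of $\pi$ has density at least $ce^{-NK}$, so
$$
c\le\int_{\mathcal T}\big(|\bar\psi-\bar g|^2+|\nabla\bar g|^2\big)d\theta\le Ce^{N(h_{ij}+\eta/2)}\int\big(|\psi-g|^2+|\nabla g|^2\big)d\pi.
$$
Together with (16), this proves the lemma. ∎

*Proof of Proposition 4.* It suffices to prove the statements for small $\eta$, with $O(\eta)$ in place of $\eta$ and $e^{-N/(2\eta)}$ in place of $e^{-N/\eta}$. Here $O(\eta)$ hides a constant depending only on $J$. Assume in particular that $1/\eta>2+\max_{i,j}h_{ij}$.

*Step 1: choice of constants.* We make the following choices in order.

1. Take $\delta\le\delta_0(\eta/3,L)$ small enough that the cells are disjoint and (13) holds.
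2. Take $R\ge R_0$ such that $B\subset\{|z|\le R\}$, $\rho(|z|>R)\le e^{-N/\eta}$, and $\mathbb P_z(|Z_n|>R)\le e^{-N}$ for all $n$ and $|z|\le R_0$.
3. Take $T$ from Lemma 10 with $M=1+1/\eta$.
4. Take $\gamma_0$ from Lemma 9(b) with parameter $\eta/3$.

Finally, take $N$ large. Lemmas 9(b) and 10 give
$$
\mathbb P_z(T_B>T)\le2e^{-N/\eta}\qquad(|z|\le R),\tag{17}
$$
which proves (c).

The $W_2$-distance between two empirical measures of $N$ points is attained by a permutation. Two points $z,z'$ of the same cell are therefore within $2\delta$ of each other after relabelling. Let $f$ take values in $[0,1]$ and be invariant under simultaneous relabelling. Applying Lemma 9(a) and 9(b) in succession gives
$$
\mathbb E_zf(\zeta_1,\dots,\zeta_T)\preceq_\eta\mathbf E_{z'}f(\zeta_1,\dots,\zeta_T),\tag{18}
$$
and the same with the two sides exchanged.

*Step 2: a finite chain.* Call a stochastic matrix $\mathsf q$ *admissible* if, for each $i$, its $i$th row lies in the closed convex hull of the vectors $(\mathbb P_z(\zeta_{T_B}\in B_j))_j$, $z\in B_i$. Truncate at time $T$ and average (18) over $z'$. This gives
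$$
\mathsf q_{ij}\le e^{\eta N}\mathsf p_{ij}+3e^{-N/\eta},\qquad\mathsf p_{ij}\le e^{\eta N}\mathsf q_{ij}+3e^{-N/\eta}.
$$
By Lemma 11, the additive terms are negligible compared with $\operatorname{cap}(S)$ for every nonempty proper subset $S$. With $\Lambda=2e^{\eta N}$, we obtain
$$
\Lambda^{-1}\operatorname{cap}(S)\le\sum_{i\in S,\,j\notin S}\pi_i\mathsf q_{ij}\le\Lambda\operatorname{cap}(S).\tag{19}
$$

Let $w$ be a nonzero nonnegative invariant vector of $\mathsf q$. Let $t>t'$ be consecutive values among the ratios $w_i/\pi_i$, and put $S=\{i:w_i/\pi_i\ge t\}$. The stationary flows into and out of $S$ are equal, so
$$
t\Lambda^{-1}\operatorname{cap}(S)\le\sum_{i\in S,\,j\notin S}w_i\mathsf q_{ij}=\sum_{i\in S,\,j\notin S}w_j\mathsf q_{ji}\le t'\Lambda\operatorname{cap}(S).
$$
Thus $t\le\Lambda^2t'$. There are at most $J$ distinct ratios, and hence
$$
\max_i\frac{w_i}{\pi_i}\le\Lambda^{2J}\min_i\frac{w_i}{\pi_i}.\tag{20}
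$$

*Step 3: proof of (a) and (b).* Averaging the $i$th row over $\rho(\cdot|B_i)$ gives an admissible matrix with invariant vector $(\rho(B_i))_i$. By (17) and the choice of $R$, we have $\mathbb P_\rho(T_B>T)\le3e^{-N/\eta}$. A union bound then gives $\rho(B)\ge1/(2T)$. Also $\pi(B)\ge e^{-\eta N}$ by (13). Therefore (20) yields
$$
e^{-O(\eta)N}\le\rho(B_i)/\pi_i\le e^{O(\eta)N}\qquad(1\le i\le J).\tag{21}
$$
Together with (13), this gives the second claim in (a).

Let $f$ be symmetric with values in $[0,1]$. Decompose $\mathbb E_\rho f(\zeta_{T+1})$ according to the last visit to $B$ among the times $1,\dots,T$. By stationarity,
$$
\rho(f)\le\sum_{k=1}^T\int_B\mathbb E_z[f(\zeta_k);T_B\ge k]\,\rho(dz)+3e^{-N/\eta}.
$$
The corresponding sum for the diffusion and $\pi$ is at most $\pi(f)$. Compare the two sums cell by cell, using (18) and (21):
$$
\rho(f)\le e^{O(\eta)N}\pi(f)+(T+3)e^{-N/\eta}.
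$$
Taking $f$ to be the symmetrisation of $\mathbf 1_A$ proves (a).

For (b), let $z\in B_j$ with $j\in\mathcal J^\star$. Apply Lemma 9(a) to the symmetric function $y\mapsto\mathbb P_y(Z_{n-\ell}\in A)$, and average over $z'\sim\rho(\cdot|B_j)$. This gives
$$
\mathbb P_z(Z_n\in A)\le e^{\eta N}\frac{\rho(A)}{\rho(B_j)}+e^{-N/\eta}.
$$
Since $K_j=0$, the preceding estimates prove (b).

*Step 4: proof of (d).* Let $\mathcal N$ be the number of steps that the chain induced on $B$ needs to reach $B_\star$. Fix an integer $k$, and put $G_i=\sup_{z\in B_i}\mathbb E_z\min\{\mathcal N,k\}$. Then $G_i=0$ on $\mathcal J^\star$. By the Markov property and compactness of the sets of admissible rows, some admissible $\mathsf q$ satisfies
$$
G_i\le1+\sum_j\mathsf q_{ij}G_j\qquad(i\notin\mathcal J^\star).
$$
Let $w$ be an invariant probability vector of $\mathsf q$. For consecutive values $t>t'$ of $G$, put $S=\{i:G_i\ge t\}$. This set is disjoint from $\mathcal J^\star$.

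Subtract $t$ from $G$ in the last inequality, multiply by $w_i$, and sum over $i\in S$. For $j\in S$ we have $G_j-t\ge0$ and $\sum_{i\in S}w_i\mathsf q_{ij}\le w_j$. For $j\notin S$ we have $G_j\le t'$. Hence
$$
(t-t')\sum_{i\in S,\,j\notin S}w_i\mathsf q_{ij}\le\sum_{i\in S}w_i.
$$
Choose $i_0\in S$ minimising $K_i$. There is $j\in\mathcal J^\star$ with $h_{i_0j}\le K_{i_0}+E^\star$. By (19), (20), (13) and Lemma 11,
$$
t-t'\le\Lambda^{2J+1}\frac{\sum_{i\in S}\pi_i}{\operatorname{cap}(S)}\le J\Lambda^{2J+1}e^{N(E^\star+2\eta)}.
$$
Sum over consecutive values and let $k\to\infty$. This gives $\sup_{z\in B}\mathbb E_z\mathcal N\le e^{N(E^\star+O(\eta))}$.

By Markov's inequality, $\mathcal N$ exceeds four times this bound with probability at most $1/4$. By (17), each excursion lasts longer than $T$ with probability at most $2e^{-N/\eta}$. A union bound shows that, from any $|z|\le R$, the algorithm visits $B_\star$ within $n_*$ steps with probability at least $1/2$, where $n_*\gamma\le e^{N(E^\star+O(\eta))}$.

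For $|z|\le R_0$, let $u_j$ be the probability of no visit to $B_\star$ within $jn_*$ steps. The choice of $R$ gives $u_{j+1}\le u_j/2+e^{-N}$. Thus $u_j\le2^{-j}+2e^{-N}$, which proves (d). ∎

### A.6 Proof of Proposition 6

Let $i$ attain the maximum in the definition of $E^\star$, and put $h=K_i+E^\star$. Let $\mathcal W$ be the component of the open set $\{K<h\}$ that contains $\vartheta_i$. Every point of $\Theta^\star$ lies in a different component. Hence $s:=\frac12\operatorname{dist}(\mathcal W,\Theta^\star)>0$.

Apply Proposition 4 with $\eta'=\min\{\eta/5,1/h\}$, taking $\delta$ so small that $\theta\in\mathcal W$ on $B_i$. Choose $\epsilon$ such that $K<h$ on the closed $\epsilon$-neighbourhood of $\{K\le h-\eta'\}$. Take $t_0$ from Lemma 7(b), for the initial law $\rho$ and $M=h$.

For $\gamma\le t_0/2$, split time into blocks of duration between $t_0/2$ and $t_0$. Call a block *bad* if it starts with $K(\theta)\ge h-\eta'$, or if $\theta$ moves by more than $\epsilon$ during it. A chain started in $\mathcal W$ cannot leave $\mathcal W$ before the first bad block.

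By Proposition 4(a) and (11), each block is bad with $\mathbb P_\rho$-probability at most $3e^{-N(h-3\eta')}$. Now start from $\rho(\cdot|B_i)$. Since $\rho(B_i)\ge e^{-N(K_i+\eta')}$, the probability of leaving $\mathcal W$ by step $n$ is at most
$$
3(1+2n\gamma/t_0)\,e^{-N(E^\star-4\eta')}.
$$
For large $N$ and $n\gamma\le e^{N(E^\star-\eta)}$, this is at most $1/2$. Therefore $e_n\ge s$. ∎
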